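# Non-Uniformly Lipschitz Scores Are Globally Lipschitz on a Typical Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness enters the convergence theory of diffusion samplers in two forms. One asks for a globally Lipschitz score estimate. The other, the non-uniform Lipschitz condition of Jiao, Zhou and Li, asks only that the normalized Jacobian of the true score have norm at most $L$ with probability $1-d^{-4}$ at each noise level. The second condition says nothing directly about pairs of points, and it looks much weaker.

We prove that the two conditions are essentially equivalent. For every target distribution on $\mathbb R^d$ and every noise level, the score **coincides**, with probability $1-O(1/d)$, with a gradient field whose normalized global Lipschitz constant is
$$L\cdot\mathrm{polylog}(d).$$
This field has normalized mean squared error $O(1/d)$. Conversely, if polynomially accurate estimates with global constant $K$ exist, then $L=O(K)$. We make no assumption on the moments, the support or the isoperimetry of the target. The result depends on an interaction between noise levels: a Jacobian bound at the given level and all smaller ones can leave a gap of order $\sqrt{d/\log d}$.

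## 1 Introduction

Diffusion models generate data by removing Gaussian noise (Ho et al., 2020; Song et al., 2021). A sampler sees the target only through estimates $\widehat s_\tau$ of the scores $s^\star_\tau$ of the noisy data, where $\tau\in(0,1)$ is the noise variance. Convergence rates improve under smoothness, which has been formalized in two ways:

1. a *global* condition on the estimate,
$$\tau|\widehat s_\tau(x)-\widehat s_\tau(y)|\le K|x-y|\qquad\text{for all }x,y\in\mathbb R^d;$$
2. a *non-uniform* condition on the true score at a noisy sample $\overline X_\tau$,
$$\mathbb P\big(\tau\|\nabla s_\tau^\star(\overline X_\tau)\|_{\rm op}\le L\big)\ge 1-d^{-4}.$$

Chen et al. (2023) obtained $\sqrt d$ dependence for a corrected ODE sampler by assuming that both the score and its estimate are globally Lipschitz. Zhang et al. (2025) obtained it for a randomized midpoint sampler with the first condition as their only smoothness hypothesis. Jiao, Zhou and Li (2025), following Jiao and Li (2024), used the second condition to prove the rate $\widetilde O(\sqrt d\min\{L,\sqrt d\}/T)$ for DDPM with $T$ steps. Chen et al. (2026) used it for high-accuracy sampling. The constant $L$ is polylogarithmic in many examples, although Gao and Jiao (2026) showed that it can be of order $d$.

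As a condition on the true score, the non-uniform bound is far weaker than a global one. For two atoms at distance $R$, the global constant at $\tau=1/2$ grows like $R^2$, while $L\lesssim\log d$. In this example, however, the score is steep only where there is almost no mass, and linear interpolation repairs it.

Such a repair is far from evident in general. The set of typical points is not convex, and it may have exponentially many pieces. Two nearby typical points could be separated by a thin wall across which the score jumps. This raises a question that, to our knowledge, has not been considered:

> *Does the non-uniform Lipschitz condition cover more target distributions than the existence of an accurate, globally Lipschitz score estimate?*

**Main contributions.** Up to logarithmic factors in the constant and polynomial changes in the accuracy, it does not. Precise statements appear in Section 3.2.

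**Theorem (Informal).** *If a target has non-uniform Lipschitz constant $L$, then each of its scores agrees with high probability, and approximately in mean square, with a gradient field that satisfies the global condition with $K=\widetilde O(L)$. Conversely, sufficiently accurate estimates with global constant $K$ force $L=O(K)$.*

We highlight three aspects of the result.

1. **A global smoothness constraint costs little.** Under the non-uniform condition, score matching can be restricted to gradients of globally $\widetilde O(L/\tau)$-smooth energies, with vanishing approximation error. Thus $L$ also measures how robust an accurate denoiser can be to arbitrary input perturbations.

2. **The passage from local to global loses no power of $d$.** We know of no earlier global bound under the non-uniform condition.
   - The distribution-free estimates of Gao and Jiao (2026) concern balls of normalized radius $\widetilde O(d^{-1/2})$ around typical points.
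   - Classical Lipschitz truncation (Acerbi and Fusco, 1984) has dimension-dependent constants.
   - The closest result in spirit is the dimension-free Lusin approximation of Ambrosio, Bruè and Trevisan (2018). It needs a global curvature bound on the reference measure, which is unavailable here. For vector fields, this approach also yields the Frobenius norm of the Jacobian, which is of order $\sqrt d$ already for a Gaussian target.

3. **Larger noise levels are essential.** We exhibit a target whose normalized Jacobian is at most $1$, with probability $1-d^{-4}$, at every level $\tau\le\tau_0$. Nevertheless, every accurate estimate at $\tau_0$ has $K\gtrsim\sqrt{d/\log d}$.

**Paper organization.** Section 2 fixes the setting and recalls standard facts. Section 3 states the theorems. Section 4 derives the main theorem from three lemmas. The appendices prove these lemmas and the other two theorems.

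## 2 Preliminary

**The forward process.** Let $X_0\sim p_{\sf data}$ and $Z\sim\mathcal N(0,I_d)$ be independent, and set
$$\overline X_\tau=\sqrt{1-\tau}\,X_0+\sqrt\tau\,Z,\qquad s_\tau^\star=\nabla\log p_{\overline X_\tau}.$$
To study a fixed level $\tau$, we normalize it to have unit noise:
$$X=\sqrt{(1-\tau)/\tau}\,X_0,\qquad Y_t=X+\sqrt t\,Z\quad(t>0). \tag{1}$$
Then $Y_1=\overline X_\tau/\sqrt\tau$, and every $Y_t$ is a multiple of some $\overline X_{\tau'}$.

**Score functions.** Write $p_t$ for the density of $Y_t$, and put $s_t=\nabla\log p_t$ and $\Sigma_t(y)=\mathrm{Cov}(Z\mid Y_t=y)$. In particular, $s_1(y)=\sqrt\tau\,s^\star_\tau(\sqrt\tau y)$. Tweedie's formulas read
$$s_t(y)=-t^{-1/2}\,\mathbb E[Z\mid Y_t=y],\qquad t\nabla s_t=\Sigma_t-I_d\succeq-I_d. \tag{2}$$
We have $\mathrm{Tr}\,\Sigma_t(Y_t)\le\mathbb E[|Z|^2\mid Y_t]$ and $\mathbb Ee^{|Z|^2/4}=2^{d/2}$. Hence
$$\mathbb P\big(\mathrm{Tr}\,\Sigma_t(Y_t)>2d+4\log(1/\delta)\big)\le\delta. \tag{3}$$

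We also use the parametrization of stochastic localization (Eldan, 2013). Let $\xi_\gamma=\gamma X+B_\gamma$, where $B$ is an independent Brownian motion, so that $\xi_\gamma/\gamma$ has the law of $Y_{1/\gamma}$. Given $\xi_\gamma=\xi$, the posterior of $X$ is its prior tilted by $e^{\xi\cdot x-\gamma|x|^2/2}$. With $t=1/\gamma$, the posterior mean and covariance are
$$m(\gamma,\xi)=t\xi+t\,s_t(t\xi),\qquad \Gamma(\gamma,\xi)=t\,\Sigma_t(t\xi).$$
Differentiating the tilt gives
$$\nabla m=\Gamma,\qquad \partial_\gamma m+\tfrac12\Delta m=-\Gamma m. \tag{4}$$

**Extrapolation.** We use Richardson extrapolation from the nodes $x_j=j^2h$, $1\le j\le n$, to the point $0$. The Lagrange coefficients are
$$c_{n,j}=\prod_{i\ne j}\frac{i^2}{i^2-j^2}=\frac{(-1)^{j+1}\,2\,(n!)^2}{(n-j)!\,(n+j)!},\qquad |c_{n,j}|\le2.$$
For any vector-valued function $\phi$, Newton's remainder formula gives
$$\phi(0)-\sum_{j=1}^nc_{n,j}\,\phi(x_j)=(-1)^nx_1\cdots x_n\;\phi[0,x_1,\dots,x_n], \tag{5}$$
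where square brackets denote divided differences.

Divided differences also have a classical convexity property. If $z$ is a new node between the extreme nodes $x_0$ and $x_n$, then
$$\phi[x_0,\dots,x_n]=\frac{z-x_0}{x_n-x_0}\,\phi[x_0,\dots,x_{n-1},z]+\frac{x_n-z}{x_n-x_0}\,\phi[x_1,\dots,x_n,z].$$
By induction on $x_n-x_0$, an $n$-th divided difference at integer nodes is a convex combination of those at consecutive integers. Taking $h=1$ in (5), we obtain, in any norm,
$$\Big\|\phi(0)-\sum_{j=1}^nc_{n,j}\phi(j^2)\Big\|\le n!\max_{0\le k\le n^2-n}\Big\|\sum_{i=0}^n(-1)^i\binom ni\phi(k+i)\Big\|. \tag{6}$$

**Notation.** The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. For a random vector or matrix, $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. We use the standard bound $\|Z\|_q\le\sqrt{d+q}$. The letters $C,c$ denote positive universal constants, and $C_\alpha$ depends only on $\alpha$. Throughout, $d\ge2$, $0<\delta\le1/3$, and
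$$\ell=\log(1/\delta),\qquad \bar d=d+\ell.$$

## 3 Main theory

### 3.1 Assumptions

The target distribution is arbitrary. It enters our bounds only through the following quantity, in which the failure probability is left free, as in Chen et al. (2026).

**Definition 1 (Non-uniform Lipschitz constant).** Let $L(\delta)$ be the least $L\ge1$ such that
$$\mathbb P\big(\tau\|\nabla s_\tau^\star(\overline X_\tau)\|_{\rm op}\le L\big)\ge1-\delta\qquad\text{for all }\tau\in(0,1).$$

The constant of Jiao, Zhou and Li (2025) is $L(d^{-4})$. By (2) and (3), every target satisfies $L(\delta)\le4\bar d$.

We measure the error of an estimate by
$$\mathcal E_\tau(\widehat s)=\tau\,\mathbb E\big|\widehat s(\overline X_\tau)-s_\tau^\star(\overline X_\tau)\big|^2.$$
The quantity $\varepsilon_{\sf score}^2$ in their DDPM bound is the average of this error over the sampling grid.

### 3.2 Theory

Our main result turns the non-uniform condition into a global one.

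**Theorem 1.** *Let $\alpha\in(0,1)$. For every target distribution and every $\tau\in(0,1)$, there is a gradient field $\widehat s_\tau:\mathbb R^d\to\mathbb R^d$ such that*
$$\tau\,\mathrm{Lip}(\widehat s_\tau)\le C_\alpha\,L(\delta)\,\log^{4+10/\alpha}(1/\delta)$$
*and*
$$\mathbb P\big(\widehat s_\tau(\overline X_\tau)\ne s_\tau^\star(\overline X_\tau)\big)+\mathcal E_\tau(\widehat s_\tau)\le C_\alpha\,d^2\,\delta^{1-\alpha}.$$

Take $\delta=d^{-4}$ and $\alpha=1/4$, and write $L=L(d^{-4})$. The theorem gives a set of probability $1-O(1/d)$ on which the true score satisfies
$$\tau|s_\tau^\star(x)-s_\tau^\star(y)|\le L\,\mathrm{polylog}(d)\,|x-y|$$
for **all pairs** $x,y$, at any distance. It also gives globally Lipschitz estimates with $\varepsilon^2_{\sf score}=O(1/d)$. More generally, $\delta=d^{-a}$ gives a vanishing error for any fixed $a>2$, once $\alpha$ is small enough.

The next theorem shows that $L(\delta)$ is the right quantity for every individual target. Its proof is in Appendix D.

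**Theorem 2.** *Let $K\ge1$. Suppose that for every $\tau\in(0,1)$ there is a map $\widehat s_\tau$ with*
$$\tau\,\mathrm{Lip}(\widehat s_\tau)\le K,\qquad \mathcal E_\tau(\widehat s_\tau)\le\frac{\delta}{d+\log(1/\delta)}.$$
*Then $L(\delta)\le CK$.*

The proof of Theorem 1 uses the Jacobian bound only for $t\le2$ in the normalization (1). This range cannot be reduced to $t\le1$, as we prove in Appendix E.

**Theorem 3.** *For every sufficiently large $d$, there are a target distribution and a level $\tau_0\in(0,1)$ such that:*

1. *$\mathbb P(\tau\|\nabla s_\tau^\star(\overline X_\tau)\|_{\rm op}\le1)\ge1-d^{-4}$ for every $\tau\le\tau_0$;*
2. *every $\widehat s$ with $\tau_0\,\mathrm{Lip}(\widehat s)\le c\sqrt{d/\log d}$ has $\mathcal E_{\tau_0}(\widehat s)\ge cd$.*

**Remark 1.** Theorem 1 is an existence result and does not provide a training algorithm. It leaves the true score unchanged, so sampling theorems that require the true score to be Lipschitz everywhere do not transfer automatically.

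## 4 Analysis

We prove Theorem 1 in four steps. Fix $\tau$, adopt the normalization (1), and write $L=L(\delta)$. Our task is to approximate $s_1$.

For $0<\gamma\le1$ and $t=1/\gamma$, define the smoothed score
$$F_\gamma(y)=t\,\mathbb E\,s_t\big(y+\sqrt{t-1}\,Z\big),$$
so that $F_1=s_1$. We show that averages of $F_\gamma$ over $\gamma$ are nearly Lipschitz for every target. The non-uniform condition then allows us to extrapolate from these averages to $F_1$.

**Step 1: approximating averaged scores by Lipschitz maps.**

**Lemma 1.** *Let $X$ be arbitrary, let $t_1\in(1,2]$, and put*
$$w(y)=\int_1^{t_1}\mathbb E\,s_t\big(y+\sqrt{t-1}\,Z\big)\,\frac{dt}{t}=\int_{1/t_1}^1F_\gamma(y)\,d\gamma.$$
*For every integer $N\ge1$, there is a map $g$ with $\mathrm{Lip}(g)\le50N^2$ such that*
$$\|w(Y_1)-g(Y_1)\|_2\le3\sqrt d\,2^{-N}\log t_1,\qquad \|g(Y_1)\|_q\le2N\sqrt{d+q}\,\log t_1\quad(q\ge1).$$

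The proof, in Appendix A, replaces a fraction $b$ of the forward noise by the probability flow drift. By (2), the resulting flow is globally Lipschitz. The map $w$ is essentially the derivative of its mean at $b=0$. The dependence on $b$ is analytic in $L^2$, so this derivative can be approximated exponentially well by a controlled combination of Lipschitz maps.

**Step 2: controlling high-order differences in the noise level.** Fix $\epsilon>0$, and introduce further observations $\zeta_i=\epsilon X+\sqrt\epsilon Z_i$, where the $Z_i$ are independent standard Gaussian vectors. For $S\subseteq[n]$, the posterior mean given $\xi_\gamma$ and $(\zeta_i)_{i\in S}$ is
$$m_S(\gamma)=m\Big(\gamma+|S|\epsilon,\ \xi_\gamma+\sum_{i\in S}\zeta_i\Big).$$
The joint effect of $n$ such observations is measured by
$$D_n(\gamma)=\sum_{S\subseteq[n]}(-1)^{n-|S|}m_S(\gamma).$$

**Lemma 2.** *Let $1<p\le2$, $A=1/(p-1)$ and $n\ge1$. If $\theta:=1000A^3n\sqrt{L\epsilon}\le1$, then for every $\gamma\ge1/2$,*
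$$\|D_n(\gamma)\|_p\le n!\,\big(2\sqrt{dL}\,\theta^n+C\,6^n\,\bar d^{\,3/2}\delta^{1/p}\big).$$

The proof is in Appendix B. The important feature is that the power of $d$ does not grow with $n$, even in the contribution of the exceptional event. Polynomial approximation in the noise level also underlies the sampler of Gatmiry, Chen and Salim (2026), whose bounds depend on the radius of the support. Lemma 2 needs only Definition 1.

**Step 3: extrapolating to the original noise level.** For $\gamma\le1$, the vector $\xi_\gamma/\gamma-\xi_1$ is independent of $(X,\xi_1)$ and has law $\mathcal N(0,(1/\gamma-1)I_d)$. Therefore
$$F_\gamma(\xi_1)=\mathbb E[m(\gamma,\xi_\gamma)-\xi_1\mid\xi_1].$$
If $\gamma+n\epsilon\le1$, we may realize $\zeta_1,\dots,\zeta_n$ as consecutive increments of $\xi$ after time $\gamma$. These increments are exchangeable given $(\xi_\gamma,\xi_1)$, so
$$\sum_{i=0}^n(-1)^{n-i}\binom niF_{\gamma+i\epsilon}(\xi_1)=\mathbb E[D_n(\gamma)\mid\xi_1]. \tag{7}$$

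Choose
$$a=\frac\alpha5,\quad p=1+a,\quad n=\Big\lceil\frac{a\ell}{\log(e\ell)}\Big\rceil,\quad N=\lceil2\ell\rceil,\quad \epsilon_0=\frac{a^6\,\delta^{2/n}}{10^6\,n^2L}.$$
For $\epsilon\le\epsilon_0$, we have $\theta^n\le\delta$ and $n^2\epsilon\le1/2$. Apply (6) to $\phi(k)=F_{1-k\epsilon}(Y_1)$, and use (7) and Lemma 2. Since $L\le4\bar d$ and $1/p\ge1-a$, this gives
$$\Big\|s_1(Y_1)-\sum_{j=1}^nc_{n,j}F_{1-j^2\epsilon}(Y_1)\Big\|_1\le C\,6^n(n!)^2\,\bar d^{\,3/2}\delta^{1-a}. \tag{8}$$

Now average over $\epsilon\in(0,\epsilon_0]$, and put $\sigma_j=j^2\epsilon_0$. The average of $F_{1-j^2\epsilon}$ equals $w_j/\sigma_j$, where $w_j$ is the map in Lemma 1 with $t_1=1/(1-\sigma_j)$. For this choice, $\log t_1\le2\sigma_j$. Let $g_j$ be the corresponding approximant, and define
$$f=\sum_{j=1}^n\frac{c_{n,j}}{\sigma_j}\,g_j,\qquad \rho(y)=|f(y)-s_1(y)|.$$
Since $\sum_j j^{-2}\le\pi^2/6$, $n\le e\ell$ and $\delta^{-2/n}\le(e\ell)^{2/a}$, we have
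$$\mathrm{Lip}(f)\le K:=170N^2/\epsilon_0\le C_\alpha L\,\ell^{4+10/\alpha}. \tag{9}$$

Replacing each $w_j$ by $g_j$ adds at most $12n\sqrt d\,2^{-N}\le12n\sqrt d\,\delta$ to the error in (8). Stirling's formula and $n\log n\le a\ell+\log(e\ell)$ give
$$6^n(n!)^2\le Cn^{2n}\le C\ell^2\delta^{-2a}.$$
Absorbing powers of $\ell$ into $C_\alpha\delta^{-a}$, we conclude that
$$\mathbb E\rho(Y_1)\le C_\alpha\,d^{3/2}\delta^{1-4a}. \tag{10}$$

Lemma 1 and (2) also give $\|\rho(Y_1)\|_q\le9nN\sqrt{d+q}$. Take $q=\ell+2$ and $\lambda=9e\,nN\sqrt{d+q}$. The inequality $\rho^2\le\lambda\rho+\lambda^{2-q}\rho^q$ then yields
$$\mathbb E\rho(Y_1)^2\le\lambda\,\mathbb E\rho(Y_1)+\lambda^2\delta\le C_\alpha\,d^2\delta^{1-5a}. \tag{11}$$

**Step 4: obtaining a gradient field that agrees exactly.** It remains to upgrade $f$. The following lemma is proved in Appendix C.

**Lemma 3.** *Let $f$ be $K$-Lipschitz with $K\ge L$, and let $\rho=|f-s_1|$. There is $U\in C^1(\mathbb R^d)$ such that $\mathrm{Lip}(\nabla U)\le CK$, $|\nabla U-s_1|\le C(\rho+\delta)$ everywhere, and*
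$$\mathbb P\big(\nabla U(Y_1)\ne s_1(Y_1)\big)\le2\delta+C\sqrt{\bar d}\;\mathbb E\rho(Y_1).$$

Set $\widehat s_\tau(x)=\tau^{-1/2}\nabla U(x/\sqrt\tau)$. This is a gradient field, and
$$\tau\,\mathrm{Lip}(\widehat s_\tau)=\mathrm{Lip}(\nabla U),\qquad \mathcal E_\tau(\widehat s_\tau)=\mathbb E|\nabla U(Y_1)-s_1(Y_1)|^2.$$
Theorem 1 now follows from Lemma 3 and (9)–(11). ∎

## 5 Discussion

We have shown that the non-uniform Lipschitz constant determines, up to logarithmic factors and polynomial changes in accuracy, the smallest global Lipschitz constant of an accurate score estimate. A steep wall between two typical points may be invisible to the Jacobian at one noise level. If such walls affect much of the mass, however, they must be detected at another level.

Several questions remain. We do not claim that the power of the logarithm or the factor $d^2$ in Theorem 1 is optimal, and we do not know whether any logarithmic loss is necessary. It would also be useful to obtain the Lipschitz estimate efficiently from a learned score. Finally, our fields are constructed separately at each noise level. It is open whether they can be chosen to be the exact scores of a single nearby target.

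## Appendix A: Proof of Lemma 1

Suppose first that $X$ is bounded. On $[1,2]\times\mathbb R^d$, the score is then smooth with bounded spatial derivatives of every positive order, and $p_t$ has Gaussian tails. The equations below therefore have classical solutions whose derivatives grow at most polynomially, which justifies the integrations by parts.

**A family of Lipschitz maps.** For $b\in[0,1/3]$, consider
$$dY^b_t=-\frac b2\,s_t(Y^b_t)\,dt+\sqrt{1-b}\;dB_t.$$
This is the familiar family of diffusions with common marginals (Karras et al., 2022). Indeed,
$$\frac{1-b}2\Delta p_t+\frac b2\nabla\!\cdot(p_ts_t)=\partial_tp_t,$$
so $Y_1^b\sim p_1$ implies $Y^b_t\sim p_t$. Define
$$w_b(t,y)=\mathbb E\Big[\int_t^{t_1}s_r(Y^b_r)\,\frac{dr}r\;\Big|\;Y^b_t=y\Big].$$
Then $w_0(1,\cdot)=w$. By (2) and Jensen's inequality,
$$\|w_b(1,Y_1)\|_q\le\sqrt{d+q}\,\log t_1. \tag{12}$$

We use the one-sided Hessian bound to control the flow, as in Kim and Milman (2012). If two solutions share their Brownian motion, their difference $z_t$ satisfies $\frac d{dt}|z_t|^2\le\frac bt|z_t|^2$ by (2). Hence $\Phi_t(y)=\mathbb E[Y^b_t\mid Y^b_1=y]$ is $t^{b/2}$-Lipschitz.

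For $b>0$, integrating $d(Y^b_t/t)$ gives
$$w_b(1,y)=\frac2b\Big(y-\frac{\Phi_{t_1}(y)}{t_1}-\int_1^{t_1}\frac{\Phi_t(y)}{t^2}\,dt\Big).$$
The weights multiplying $\Phi$ add up to one, so
$$\mathrm{Lip}\big(w_b(1,\cdot)\big)\le5/b. \tag{13}$$

**Dependence on $b$.** Let $\mathcal A=-\Delta-s_t\cdot\nabla$ act coordinatewise. It satisfies $\int u\cdot\mathcal Av\;p_t=\int\langle\nabla u,\nabla v\rangle\,p_t$. The backward Kolmogorov equation is
$$\Big(\partial_t+\frac12\Delta+\frac b2\mathcal A\Big)w_b=-\frac{s_t}t,\qquad w_b(t_1,\cdot)=0. \tag{14}$$
Write $\|u\|_\nabla^2=\int_1^{t_1}\mathbb E|\nabla u(t,Y_t)|^2dt$.

Suppose that $(\partial_t+\frac12\Delta+\frac b2\mathcal A)u=-\frac12\mathcal Av$ and $u(t_1,\cdot)=0$, with $b\in[0,1/3]$. Since $\partial_tp_t=\frac12\Delta p_t$,
$$\frac d{dt}\mathbb E|u(t,Y_t)|^2=(1-b)\,\mathbb E|\nabla u|^2-\mathbb E\langle\nabla u,\nabla v\rangle.$$
Integration gives $\|u(1,Y_1)\|_2^2+(1-b)\|u\|_\nabla^2\le\|u\|_\nabla\|v\|_\nabla$. It follows that
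$$\max\big\{\|u(1,Y_1)\|_2,\ \|u\|_\nabla\big\}\le\frac{\|v\|_\nabla}{1-b}. \tag{15}$$

The heat equation implies $(\partial_t+\frac12\Delta+\mathcal A)s_t=0$. Thus the explicit function $w_2:=s_t\log(t_1/t)$ solves (14) with $b=2$. The same identity gives $\frac d{dt}\mathbb E|s_t(Y_t)|^2=-\mathbb E|\nabla s_t(Y_t)|^2$, whence $\|w_2\|_\nabla\le\sqrt d\log t_1$. Applying (15) with $b=0$, $u=(w_2-w_0)/2$ and $v=w_2$, we obtain
$$\|w_0\|_\nabla\le3\sqrt d\,\log t_1. \tag{16}$$

Let $b_j=j^2/(3N^2)$ for $0\le j\le N$, and let $u_k$ be the divided difference of $b\mapsto w_b$ at $b_0,\dots,b_k$. Equation (14) is affine in $b$, so
$$\Big(\partial_t+\frac12\Delta+\frac{b_k}2\mathcal A\Big)u_k=-\frac12\mathcal Au_{k-1}\qquad(k\ge1).$$
Set $g=\sum_{j=1}^Nc_{N,j}\,w_{b_j}(1,\cdot)$. By (5), (15) and (16),
$$\|w(Y_1)-g(Y_1)\|_2\le\Big(\prod_{j=1}^N\frac{b_j}{1-b_j}\Big)\|w_0\|_\nabla\le3\sqrt d\,2^{-N}\log t_1.$$
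By (13), $\mathrm{Lip}(g)\le30N^2\sum_jj^{-2}\le50N^2$. The moment bound follows from (12).

**Removing boundedness.** Condition $X$ on $|X|\le R$, and mark the resulting objects by a superscript $R$. As $R\to\infty$, we have $p^R_t\to p_t$ and $s^R_t\to s_t$ pointwise. Under the conditioned law, Jensen's inequality gives
$$\exp\big(t|s_t^R(y)|^2/2\big)\le\mathbb E\big[e^{|Z|^2/2}\mid Y_t=y\big]=\frac{(2\pi t)^{-d/2}}{p^R_t(y)}.$$
For large $R$, a fixed ball carries at least half of the conditioned prior. Hence $|s^R_t(y)|\le C_X(1+|y|)$ uniformly in $t\in[1,2]$ and large $R$, and $w^R\to w$ pointwise by dominated convergence.

The maps $g^R$ are equi-Lipschitz and bounded in $L^2(p_1^R)$. A subsequence therefore converges locally uniformly. By Fatou's lemma, its limit satisfies all the stated bounds. ∎

## Appendix B: Proof of Lemma 2

Put $M=4L$. For $\gamma\ge1/2$, Definition 1 and (2) give
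$$\mathbb P\big(\|\Gamma(\gamma,\xi_\gamma)\|_{\rm op}>M\big)\le\delta.$$
Gaussian moments give, for $q\ge1$,
$$\|X-m(\gamma,\xi_\gamma)\|_q\le C\sqrt{d+q},\qquad \|\mathrm{Tr}\,\Gamma(\gamma,\xi_\gamma)\|_q\le C(d+q). \tag{17}$$
Let $\omega=C\bar d^{\,3/2}\delta^{1/p}$ with a sufficiently large $C$.

We use the dimension-free inequality of Burkholder (1988). For a square-integrable, adapted, matrix-valued integrand $H$ and $1<p\le2$,
$$A^{-1}\Big\|\Big(\int|H|^2du\Big)^{1/2}\Big\|_p\le\Big\|\int H\,dW\Big\|_p\le A\,\Big\|\Big(\int|H|^2du\Big)^{1/2}\Big\|_p. \tag{18}$$

**An equation for the differences.** Define $\Gamma_S$ in the same way as $m_S$. For $0\le k\le n$ and $J\subseteq[k]$, put
$$G_J=\sum_{S\subseteq J}(-1)^{|J|-|S|}\Gamma_S,\qquad G_k=G_{[k]},\qquad D_k^J=\sum_{J\subseteq S\subseteq[k]}(-1)^{k-|S|}m_S.$$
In the filtration generated by $\xi$ and $\zeta_1,\dots,\zeta_k$, the innovation $dW=d\xi_u-m_{[k]}(u)\,du$ is a Brownian motion. By (4) and Itô's formula,
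$$dm_S=\Gamma_S\big(dW+(m_{[k]}-m_S)\,du\big).$$
Take the alternating sum over $S$ and substitute $\Gamma_S=\sum_{J\subseteq S}G_J$. The term $J=[k]$ cancels from the drift, leaving
$$dD_k=G_k\,dW-R_k\,du,\qquad R_k=\sum_{J\subsetneq[k]}G_JD_k^J. \tag{19}$$
In particular, $R_0=0$.

**Testing against matrices.** Call a random $d\times d$ matrix $V$ *admissible at $\gamma$* if $\|V\|_{\rm op}\le1$ and $V$ is a function of $\xi_\gamma$ and of independent auxiliary randomness. We include this auxiliary randomness in the filtrations above.

Let $\beta_k=\sqrt M\,k!\,\theta^k$. For $1\le k\le n$, let $\eta_k\ge0$ be the least number such that
$$\|VD_k(\gamma)\|_p\le\beta_k\|V\|_p+\eta_k \tag{20}$$
for all $\gamma\ge1/2$ and all admissible $V$. It is finite by (17).

Inequality (20) also holds whenever $\|V\|_{\rm op}\le1$ and $V$ is conditionally independent of $(X,\zeta_1,\dots,\zeta_k)$ given $\xi_\gamma$. Indeed, the joint law of these variables can then be realized with an admissible matrix.

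Set
$$\eta=\max\Big\{\omega,\ \max_{1\le k\le n}\frac{\eta_k}{k!\,6^k}\Big\}.$$
It suffices to prove that $\eta=\omega$, since the lemma is then (20) with $V=I_d$.

Let $\kappa=1/(20An)$ and $h=\kappa^2/(2M)$. Then
$$16A^2\sqrt{\epsilon/h}\le\theta\le1, \tag{21}$$
and in particular $\epsilon\le h$. Fix $\gamma\ge1/2$ and an admissible $V$, and define
$$a_k(u)=\|VD_k(u)\|_p,\qquad v_k=\Big\|\Big(\int_\gamma^{\gamma+2h}|VG_k|^2du\Big)^{1/2}\Big\|_p,$$
$$r_k=\int_\gamma^{\gamma+2h}\|VR_k\|_p\,du,\qquad Q_k=k!\,\big(\sqrt M\,\theta^k\|V\|_p+6^k\eta\big).$$
Since $\xi_u$ is a sufficient statistic for the path up to time $u$, (20) gives
$$a_k(u)\le Q_k\qquad(u\ge\gamma,\ 1\le k\le n). \tag{22}$$

We also record a consequence of Jensen's inequality and $p\le2$. For a nonnegative process $\Psi$ on an interval $I$,
$$\frac1{|I|}\int_I\|\Psi_u\|_p\,du\le\Big(\frac1{|I|}\int_I\mathbb E\Psi_u^p\,du\Big)^{1/p}\le\Big\|\Big(\frac1{|I|}\int_I\Psi_u^2\,du\Big)^{1/2}\Big\|_p. \tag{23}$$

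**Bounding the drift.** Fix $J\subsetneq[k]$ with $|J|=j$. The event $E_J=\{\|G_J(u)\|_{\rm op}\le2^jM\}$ fails with probability at most $2^j\delta$.

The vector $D_k^J(u)$ is a copy of $D_{k-j}(u+j\epsilon)$, built on the observation $\xi_u+\sum_{i\in J}\zeta_i$. By sufficiency, given this observation, the matrix
$$V'=VG_J(u)\,\mathbf 1_{E_J}/(2^jM)$$
is independent of $X$ and the remaining $\zeta_i$. Its operator norm is at most one, so (20) yields
$$\|VG_JD_k^J\mathbf 1_{E_J}\|_p\le\beta_{k-j}\|VG_j(u)\|_p+2^jM\eta_{k-j}.$$

On the complement, use Hölder's inequality and (17) with $q=8\ell$. Since $j<k$, we may subtract $X$ from every term of $D_k^J$. This gives
$$\|VG_JD_k^J\mathbf 1_{E_J^c}\|_p\le C\,(2^j\bar d)\,\big(2^{k-j}\sqrt{\bar d}\,\big)\,(2^j\delta)^{1/p-2/q}\le2^{k+j}\omega.$$
Summing over $J$, integrating in $u$ and applying (23), we find
$$r_k\le\sum_{j<k}\binom kj\Big(\sqrt{2h}\,\beta_{k-j}v_j+\kappa^2\,2^j\eta_{k-j}\Big)+2h\,6^k\omega. \tag{24}$$

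**Closing the induction.** We claim that
$$v_k\le3AQ_k,\qquad r_k\le Q_k/4\qquad(0\le k\le n). \tag{25}$$

For $k=0$, we have $r_0=0$. Given $\xi_\gamma$, the increment $m_\emptyset(\gamma+2h)-m_\emptyset(\gamma)$ is centered, with covariance at most $\Gamma_\emptyset(\gamma)$. By (18), conditional Jensen and (17),
$$v_0\le A\,\big\|\big(\mathrm{Tr}\,V\Gamma_\emptyset(\gamma)V^\top\big)^{1/2}\big\|_p\le A\big(\sqrt M\|V\|_p+\omega\big)\le AQ_0.$$

Suppose that (25) holds below $k$. Since $\sqrt{2hM}=\kappa$ and $\theta\le1$, each $j<k$ satisfies
$$\binom kj\sqrt{2h}\,\beta_{k-j}v_j\le3A\kappa Q_k,\qquad \binom kj2^j\eta_{k-j}\le Q_k.$$
Hence (24) gives
$$r_k\le(3Ak\kappa+k\kappa^2+\kappa^2)Q_k\le5An\kappa Q_k=Q_k/4.$$
By (18), (19) and (22),
$$v_k\le A\big(a_k(\gamma)+a_k(\gamma+2h)+r_k\big)\le3AQ_k.$$
This proves (25).

Finally, we improve (22) by a factor of two. Let $k\ge1$ and $u\in[\gamma,\gamma+h]$. Taking a conditional expectation at time $\gamma$ in (19) gives
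$$a_k(\gamma)\le a_k(u)+r_k.$$
Replacing $\zeta_k$ by $\xi_{u+\epsilon}-\xi_u$ shows that, jointly with $V$, the vector $D_k(u)$ has the law of $D_{k-1}(u+\epsilon)-D_{k-1}(u)$. Thus (18) and (19) imply
$$a_k(u)\le A\,\Big\|\Big(\int_u^{u+\epsilon}|VG_{k-1}(r)|^2dr\Big)^{1/2}\Big\|_p+\int_u^{u+\epsilon}\|VR_{k-1}(r)\|_p\,dr.$$
Average over $u\in[\gamma,\gamma+h]$. By (21), (23) and (25),
$$a_k(\gamma)\le\sqrt{\epsilon/h}\,\big(Av_{k-1}+r_{k-1}\big)+r_k\le\frac\theta4Q_{k-1}+\frac14Q_k\le\frac12Q_k.$$

Since $\gamma$ and $V$ were arbitrary, $\eta_k\le\frac12k!\,6^k\eta$. Therefore $\eta\le\max\{\omega,\eta/2\}$. As $\eta$ is finite, we conclude that $\eta=\omega$. ∎

## Appendix C: Proof of Lemma 3

We use the dimension-free Whitney extension theorem of Wells (1973) and Le Gruyer (2009), in the following form. Let $E\subseteq\mathbb R^d$ be nonempty. Suppose that $\psi:E\to\mathbb R$ and $m:E\to\mathbb R^d$ satisfy, for all $y,y'\in E$,
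$$|m(y')-m(y)|\le\Lambda|y'-y|,\qquad |\psi(y')-\psi(y)-m(y)\cdot(y'-y)|\le\Lambda|y'-y|^2.$$
Then there is $\Psi\in C^1(\mathbb R^d)$ with $\nabla\Psi=m$ on $E$ and $\mathrm{Lip}(\nabla\Psi)\le7\Lambda$.

**Very short distances.** Write $m(y)=y+s_1(y)$ and $\Delta_X=X-m(Y_1)=\mathbb E[Z\mid Y_1]-Z$. By convexity, $\mathbb Ee^{|\Delta_X|^2/16}\le2^{d/2}$. If $R=C\sqrt{\bar d}$ with $C$ large, the function
$$\chi(y)=\mathbb E\big[|\Delta_X|^2e^{|\Delta_X|/R}\,\mathbf 1\{|\Delta_X|>R\}\mid Y_1=y\big]$$
therefore satisfies $\mathbb E\chi(Y_1)\le C2^{d/2}e^{-R^2/32}\le\delta$.

The posterior at $y+z$ is the posterior at $y$ tilted by $e^{z\cdot\Delta_X}$. The normalizing constant is at least one by Jensen's inequality. Hence
$$\Sigma_1(y+z)\preceq e\,\Sigma_1(y)+\chi(y)I_d\qquad(|z|\le1/R).$$
Define
$$\mathcal G=\{y:\ \|\Sigma_1(y)\|_{\rm op}\le L+1,\ \chi(y)\le1,\ \rho(y)\le1/R\}.$$
Then $\mathbb P(Y_1\notin\mathcal G)\le2\delta+R\,\mathbb E\rho(Y_1)$. Moreover, $s_1$ is $7L$-Lipschitz on the ball of radius $1/R$ around each point of $\mathcal G$.

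**All distances.** For any two points,
$$|s_1(y)-s_1(y')|\le K|y-y'|+\rho(y)+\rho(y'). \tag{26}$$
When $y'\in\mathcal G$, we use the local bound if $|y-y'|\le1/R$. Otherwise we use (26) together with $\rho(y')\le|y-y'|$. It follows that $s_1$ is $7K$-Lipschitz on $\mathcal G$.

To control the error elsewhere, partition the complement of $\mathcal G$ into the layers
$$\mathcal L_k=\{y\notin\mathcal G:\ 2^k\delta\le\rho(y)+\delta<2^{k+1}\delta\},\qquad k\ge0,$$
and put $r_k=2^k\delta/K$. We have $\rho\le2Kr_k$ on $\mathcal L_0\cup\dots\cup\mathcal L_k$. The same two bounds therefore give
$$|s_1(y)-s_1(y')|\le7K\max\{|y-y'|,r_k\} \tag{27}$$
for $y\in\mathcal L_k$ and $y'\in\mathcal G\cup\mathcal L_0\cup\dots\cup\mathcal L_k$.

For $k=0,1,\dots$ in turn, choose a maximal set $\mathcal N_k\subseteq\mathcal L_k$ whose points are at distance at least $r_k$ from one another and from $\mathcal G\cup\mathcal N_0\cup\dots\cup\mathcal N_{k-1}$. By (27), $s_1$ is $7K$-Lipschitz on $E=\mathcal G\cup\bigcup_k\mathcal N_k$. Hence $m$ is $8K$-Lipschitz on $E$.

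**Extension.** By (2), the function $\psi(y)=\log p_1(y)+|y|^2/2$ is convex, with gradient $m$. Thus, for $y,y'\in E$,
$$0\le\psi(y')-\psi(y)-m(y)\cdot(y'-y)\le(m(y')-m(y))\cdot(y'-y)\le8K|y'-y|^2.$$
Let $\Psi$ be the extension, and put $U(y)=\Psi(y)-|y|^2/2$. Then $\mathrm{Lip}(\nabla U)\le57K$, and $\nabla U=s_1$ on $E\supseteq\mathcal G$.

If $y\in\mathcal L_k$, maximality provides $y'\in\mathcal G\cup\mathcal N_0\cup\dots\cup\mathcal N_k$ with $|y-y'|<r_k$. By (27),
$$|\nabla U(y)-s_1(y)|\le57Kr_k+7Kr_k\le64\,(\rho(y)+\delta).\qquad∎$$

## Appendix D: Proof of the converse (Theorem 2)

Since $L(\delta)\le4\bar d$, we may assume $K\le\bar d$. Put $\epsilon=1/\bar d$ and $\gamma=1-\epsilon$. Any given noise level corresponds to $\gamma$ under a suitable choice of $\tau$ in (1). It therefore suffices to bound $\lambda=\|\Gamma(\gamma,\xi_\gamma)\|_{\rm op}$ with probability $1-\delta$.

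The hypothesis supplies a $2K$-Lipschitz map $\widehat m$ with $\mathbb E|\widehat m(\xi_1)-m(1,\xi_1)|^2\le\delta\epsilon$. Write
$$\zeta=\xi_1-\xi_\gamma=\epsilon X+\sqrt\epsilon Z'.$$
In the following computation, all moments are conditional on $\xi_\gamma$. Let $v$ be a top unit eigenvector of $\Gamma=\Gamma(\gamma,\xi_\gamma)$, and put
$$u=v\cdot m(1,\xi_1),\qquad \widehat u=v\cdot\widehat m(\xi_1),\qquad r^2=\mathbb E|\widehat m(\xi_1)-m(1,\xi_1)|^2.$$
Since $u=\mathbb E[v\cdot X\mid\xi_\gamma,\zeta]$,
$$\epsilon\lambda=\mathrm{Cov}(v\cdot X,v\cdot\zeta)=\mathrm{Cov}(u,v\cdot\zeta)=\epsilon\,\mathrm{Var}(u)+\sqrt\epsilon\;\mathbb E[u\,(v\cdot Z')].$$

The variable $\widehat u$ is $2K\sqrt\epsilon$-Lipschitz in $Z'$ and $2K\epsilon$-Lipschitz in $X$. Gaussian integration by parts and the Gaussian Poincaré inequality give
$$\mathbb E[\widehat u\,(v\cdot Z')]\le2K\sqrt\epsilon,\qquad \mathrm{Var}(\widehat u)\le4K^2\epsilon+4K^2\epsilon^2\,\mathrm{Tr}\,\Gamma.$$
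Consequently,
$$\lambda\le2K+r/\sqrt\epsilon+2r^2+8K^2\epsilon\,(1+\epsilon\,\mathrm{Tr}\,\Gamma).$$

By Markov's inequality and (3), with probability at least $1-\delta$ we have both $r^2\le2\epsilon$ and $\epsilon\,\mathrm{Tr}\,\Gamma\le C$. Since $K\epsilon\le1$, it follows that $\lambda\le CK$ on this event. By (2), the normalized Jacobian has norm at most $\max\{1,\lambda\}$. ∎

## Appendix E: Proof of the lower bound (Theorem 3)

We use a random codebook near capacity. Such targets appear as hard instances in Xun and Price (2026) and Gao and Jiao (2026). The last step follows the principle of Yu and Zadik (2026) that a jump in the minimum mean squared error obstructs stable estimation.

Let $h=C\sqrt{(\log d)/d}$ with $C$ large. Draw $H=\lceil2^{d/2}\rceil$ independent standard Gaussian codewords, let $X_0$ be uniform on them, and observe $X_0+Z/\sqrt\gamma$. Here $\gamma=(1-\tau)/\tau$, and $\tau_0$ is the level at which $\gamma=1+h$.

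**The Jacobian bound.** Shannon's (1957) random coding bound states that the expected error probability of maximum likelihood decoding is at most
$$\mathbb P(\iota\le\log H+r)+e^{-r}\qquad\text{for every }r>0,$$
where $\iota$ is the information density for a Gaussian input. At $\gamma=1+h$,
$$\iota=\tfrac d2\log(2+h)+\tfrac12\big(|Z'|^2-|Z|^2\big),$$
where $Z$ and $Z'$ are each standard Gaussian. For large $d$, we have $\frac d2\log(2+h)-\log H\ge dh/8$. With $r=dh/16$, chi-square concentration bounds the expected error probability by $d^{-20}$.

We can therefore fix a codebook of distinct points with error probability at most $d^{-19}$ and $\mathbb E|X_0|^2\le d+1$. The error probability decreases with $\gamma$, and the nearest codeword is always within $2|Z|/\sqrt\gamma$ of $X_0$. Writing $\mathrm{mmse}(\gamma)$ for the minimum mean squared error, we get
$$\gamma\,\mathrm{mmse}(\gamma)\le4\,\mathbb E\big[|Z|^2\mathbf 1_{\rm error}\big]\le d^{-4}\qquad(\gamma\ge1+h).$$
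The left side is the expected trace of the posterior covariance of $Z$. Part 1 follows from (2) and Markov's inequality.

**The approximation error.** The identity of Guo, Shamai and Verdú (2005) states that the mutual information at $\gamma$ equals $\frac12\int_0^\gamma\mathrm{mmse}(u)\,du$. Together with Fano's inequality, it gives
$$\int_0^{1+h}\mathrm{mmse}(\gamma)\,d\gamma\ge d\log2-2.$$
Linear estimation gives $\mathrm{mmse}(\gamma)\le(d+1)/(1+\gamma)$. Since $\mathrm{mmse}$ is nonincreasing,
$$2h\,\mathrm{mmse}(1-h)\ge d\log2-2-(d+1)\log(2-h)\ge dh/2-3.$$
Hence $\mathrm{mmse}(1-h)\ge d/5$ for large $d$.

By Tweedie's formula, an estimate with $\tau_0\mathrm{Lip}(\widehat s)\le K$ defines a $(1+K)$-Lipschitz denoiser. Its excess mean squared error at $\gamma=1+h$ is at most $\mathcal E_{\tau_0}(\widehat s)$. Apply the same denoiser at $\gamma=1-h$, using the same $Z$. Its input moves by at most $2h|Z|$, so
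$$\sqrt{d/5}\le\sqrt{\mathrm{mmse}(1+h)}+\sqrt{\mathcal E_{\tau_0}(\widehat s)}+2(1+K)h\sqrt d.$$
For $K\le c/h$, this proves part 2. ∎
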